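# Causal Orientation in Time Series Is Local: Triangle Groups and a Hybrid Algorithm without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-based methods identify a causal graph when every mechanism of the system lies in a restricted class. Hybrid methods aim to be robust to violations of this assumption, and the CBNB class of Bystrova et al. orients each undirected cycle group of the skeleton separately. This paper determines which mechanisms the orientation of an edge depends on. We prove that the presence and direction of an edge are identified from the Markov blanket of one endpoint, provided the functional assumption holds on its *triangle group*: the head of the edge and the common children of its endpoints. All other mechanisms are arbitrary, hidden variables are allowed outside the blanket, and no form of faithfulness is assumed. The result covers linear and nonlinear mechanisms with a wide class of non-Gaussian additive noises, and extends to nonlinear Gaussian mechanisms under a curvature bound. We derive a hybrid algorithm that finds the causes and effects of a node with a number of tests quadratic in the size of its blanket, after one screening pass. Finally, we show that a single defective common child can reverse an edge, and that undirected cycle groups do not suffice for nonlinear models.

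## 1 Introduction

Causal discovery from time series is applied to systems with many components, and a single functional form is unlikely to describe all of them. Some series are discrete, some have hidden causes, and some change over time. Yet the standard identifiability theorems for noise-based methods restrict every mechanism at once (Peters et al., 2011, 2013, 2014). When one mechanism fails, they give no conclusion about any edge.

Bystrova et al. (2023) address assumption violations by combining noise-based and constraint-based methods. Their CBNB class first learns the skeleton and then runs a noise-based method within each *undirected cycle group*, a union of cycles of instantaneous edges. This suggests that orientation is a local problem. Their assumptions, however, remain global. If the functional assumption fails anywhere, only the skeleton is guaranteed. They leave open how to adapt cycle groups to hidden confounders, and list non-stationarity and mixed data as further limitations.

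We therefore ask where the assumptions must hold for a given edge to be identified. The difficulty is that, without faithfulness, contributions of different mechanisms can cancel, so two models of the same distribution need not even share a skeleton. The classical proof avoids this by starting from a sink of the whole graph. A local proof has no such starting point.

Our contributions are as follows.

- We prove that an edge is identified when the functional assumption holds on its triangle group and the blanket of one endpoint is observed (Theorem 1, Corollary 1). The statement holds for all mechanisms of the stated types, with no exceptional set of parameters.
- We deduce that violations do not propagate. Two fully observed models of one process can disagree only on pairs of nodes inside the family of a defective node (Corollary 3).
- We give an algorithm that alternates constraint-based and noise-based steps around a target, and prove it correct without faithfulness (Theorem 2).
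- We show that the assumption on common children cannot be dropped. The same example shows that the correctness theorem for CBNB fails for general nonlinear additive noise models (Proposition 2).

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the main results and Section 5 gives counterexamples. Sections 6 and 7 discuss the results and conclude. All proofs are in Appendix A.

## 2 Background

We consider finitely many time series, some of which may be hidden, with values in standard Borel spaces. Their *full-time causal graph* (FTCG) is a directed acyclic graph with one node per series and time step, in which no edge points backward in time. Neither the graph nor the mechanisms need be constant over time. A finite DAG is the case of a single time step.

Nodes are written in upper case, sets of nodes in blackboard bold, and $x_V$ is the value of node $V$. The *family* of $V$ is $\mathrm{Fa}(V)=\mathrm{Pa}(V)\cup\{V\}$. The *blanket* $\mathrm{Bl}(X)$ is the union of the families of $X$ and of its children. The *mechanism* $k_V$ is the conditional density of $V$ given its parents. For a set $\mathbb A$ of real-valued nodes, $\partial_{\mathbb A}$ differentiates once in each variable of $\mathbb A$. "Smooth" means $C^\infty$ in the real-valued arguments.

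### 2.1 Assumptions

A *causal model* is an FTCG together with a distribution that satisfies the following condition.

**Assumption 1 (Causal Markov condition).** Each node is independent of its non-descendants given its parents.

All our conclusions are drawn from the law of a finite set $\mathbb W$ of observed nodes, called the *window*.

**Assumption 2 (Positivity).** Each node of $\mathbb W$ is real-valued or discrete, and $\mathbb W$ has a strictly positive density $p$ with respect to the product of Lebesgue and counting measures.

Assumptions 1 and 2 are in force throughout. The next one is used only for Gaussian noise.

**Assumption 3 (Bounded curvature).** Every $U\in\mathbb W$ is real-valued and has a positive conditional density $k_U$ given its parents, hidden ones included. For some $K<\infty$, the function $x_U\mapsto\log k_U+Kx_U^2/2$ is convex for all values of the parents.

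This holds if each node is an arbitrary function of its causes plus an independent Gaussian, logistic or Student noise, however small.

### 2.2 Additive mechanisms

A mechanism is *additive* if
$$V=f(\mathrm{Pa}(V))+\xi,\qquad k_V=\exp\varphi(x_V-f),$$
with $f$ and $\varphi$ smooth.

We call $f$ *jointly active* if there is one point at which every parent matters: $\partial_Uf\neq0$ for each real parent $U$, and for each discrete parent $U$ some change of $x_U$ alone changes $f$. This is automatic for an analytic function of real parents that depends on each of them.

We call the noise *exceptional* if $\varphi''=a+b\varphi'+c\varphi'^2$ on $\mathbb R$ for some constants $a,b,c$. The exceptional laws are the Gaussian, log-gamma and generalized logistic laws, up to affine maps.

**Definition 1 (Types N and G).** An additive mechanism is

- of *type N* if $f$ is jointly active, the noise is not exceptional, and $\varphi''$ has finite limits at $\pm\infty$;
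- of *type G* if the noise is Gaussian, all parents are real-valued, and $f$ is non-affine in each of them.

Type N allows linear and nonlinear functions, and discrete parents. Its noises include Student laws and all non-Gaussian finite mixtures of Gaussians. Type G is the usual nonlinear Gaussian model.

## 3 Related works

*Global identifiability.* Hoyer et al. (2008) showed that a bivariate additive noise model is reversible only if a differential equation holds. Zhang and Hyvärinen (2009) analysed its solutions, and the exceptional noises above come from their analysis. Peters et al. (2011, 2014) passed from two variables to finite graphs in which every mechanism is restricted. The last step of our proof, which conditions on common predecessors to obtain a reversible pair, is theirs. What is new here is how such a pair is found when most mechanisms are arbitrary.

*Local discovery.* The closest result is due to Dai et al. (2024). They identify the edges around a target from its blanket when the whole system is linear and non-Gaussian, and they also treat cycles. Their argument relies on independent subspace analysis. Bodik and Chavez-Demoulin (2025) restrict only the mechanism of the target. They identify a subset of its parents, which is the full set under further conditions and has at most one element in linear models.

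*Partial violations.* Tillman et al. (2009) combine a constraint-based search with additive noise tests when only some mechanisms are additive, under faithfulness. Schultheiss and Bühlmann (2024) assess which effects on a target are well specified. Maeda and Shimizu (2021) and Montagna et al. (2025) allow hidden variables, but assume faithfulness and an additive form for every observed variable.

*Derivatives of the log-density.* Mixed second derivatives characterize conditional independence (Lin, 1997; Spantini et al., 2018). Second and third derivatives have been used to find causal directions in globally restricted models (Rolland et al., 2022; Ng et al., 2026). We also use such derivatives, to isolate the mechanisms that involve a given node or pair.

## 4 Local identifiability and a local hybrid algorithm

### 4.1 Triangle groups

**Definition 2 (Group of an anchor).** An *anchor* is a set $\mathbb A\subseteq\mathbb W$ of one or two real-valued nodes. Its *group* is
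$$\mathbb T(\mathbb A)=\{V:\mathbb A\subseteq\mathrm{Fa}(V)\}.$$

The group of $\{X\}$ consists of $X$ and its children. The group of $\{X,Y\}$, which we call a *triangle group*, consists of the common children of $X$ and $Y$ and, if they are adjacent, the head of the edge.

For illustration, take the running example of Bystrova et al. (2023). Each series causes itself at lag one. The instantaneous edges are $Y\to Z$, $Y\to X$, $Z\to X$, $Y\to W$, $Z\to W$ and $W\to U$. The remaining edges are $X_{t-1}\to Z_t$, $X_{t-1}\to Y_t$, $W_{t-1}\to Z_t$ and $W_{t-2}\to Y_t$. The triangle group of $Z_t\to X_t$ is $\{X_t,Z_{t+1}\}$. It contains no node of the series $Y$ or $W$, although $Y_t$ and $W_t$ lie in the cycle group of that edge.

We first state the theorem for any class $\mathcal F$ of smooth positive conditional densities of real-valued nodes. A member of $\mathcal F$ may ignore some conditioning variables.

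**Definition 3.** Let $V\in\mathbb T(\mathbb A)$ have $\mathrm{Fa}(V)\subseteq\mathbb W$ and $k_V\in\mathcal F$. Put $g_V=\partial_{\mathbb A\cup\{V\}}\log k_V$. The mechanism $k_V$ is

- *visible* if $g_V\not\equiv0$;
- *interacting* if it is visible and $g_V$ depends on every parent outside $\mathbb A$;
- *irreversible* if there is no real parent $U$ and no set $\mathrm{Fa}(V)\subseteq\mathbb S\subseteq\mathbb W$ such that, under $p$, $V$ given $\mathbb S\setminus\{V\}$ has density $k_V$ while $U$ given $\mathbb S\setminus\{U\}$ has a density in $\mathcal F$.

Irreversibility plays the role of the identifiable functional model assumption, at a single node. Interaction is a property of one mechanism. Unlike faithfulness, it does not forbid cancellations between mechanisms.

**Theorem 1 (Local identifiability).** *Consider two causal models that induce the same density on $\mathbb W$, and an anchor $\mathbb A$. Suppose that in each model $\mathbb W$ contains the blanket of some node of $\mathbb A$, and the mechanisms of $\mathbb T(\mathbb A)$ belong to $\mathcal F$ and are irreversible. Suppose also that one of the following holds:*

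1. *in both models, these mechanisms are interacting;*
2. *in both models, Assumption 3 holds, and each of these mechanisms is interacting or is visible and of type G.*

*Then the two models have the same group $\mathbb T(\mathbb A)$, and each node of the group has the same parents and the same mechanism in both.*

The two models may have different hidden variables, and may assign different time stamps to the observed nodes.

The proof starts from the function $\sum_{V\in\mathbb T(\mathbb A)}\partial_{\mathbb A}\log k_V$, which is determined by $p$. Its terms can cancel, but the interaction of a node with the *last* mechanism that contains it cannot. This lets us compare the causal orders of the two models without knowing anything about the other mechanisms.

### 4.2 Additive noise

From now on, unless stated otherwise, $\mathcal F$ is the class of all additive mechanisms.

**Proposition 1.** *For every positive density $p$ and every anchor:*

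- *(a) mechanisms of type N or G are irreversible;*
- *(b) mechanisms of type N are interacting;*
- *(c) a mechanism of type G is visible, unless $\mathbb A$ consists of two of its parents and $\partial_{\mathbb A}f\equiv0$.*

*The condition on the limits of $\varphi''$ is not needed in (a). It is not needed in (b) when $|\mathbb A|=1$ and all parents are real-valued.*

In Corollaries 1 and 2, we compare two causal models that induce the same density on $\mathbb W$, and $X,Y\in\mathbb W$ are real-valued.

**Corollary 1 (One edge).** *Suppose that in each model $\mathbb W$ contains $\mathrm{Bl}(X)$ or $\mathrm{Bl}(Y)$, and the triangle group of $\{X,Y\}$ has mechanisms of type N. Then the models agree on whether $X\to Y$, $Y\to X$, or neither. If both satisfy Assumption 3, type G is also allowed at the head, and at common children with $\partial_X\partial_Yf\not\equiv0$.*

**Corollary 2 (One node).** *Suppose that in each model $\mathrm{Bl}(X)\subseteq\mathbb W$, and $X$ and its children have mechanisms of type N. Then the models agree on the children of $X$, and on the parents and mechanisms of $X$ and of its children. If both satisfy Assumption 3, any combination of types N and G is allowed.*

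Call a node *defective* if its mechanism is not of type N.

**Corollary 3 (Violations do not propagate).** *Consider two causal models of the same fully observed real-valued process, with finite blankets and positive finite-dimensional densities. If their graphs differ on a pair $\{X,Y\}$, then in one of the models both $X$ and $Y$ lie in the family of one defective node. In particular, if there are $r$ defective nodes in total, each with at most $\Delta$ parents, the graphs differ on at most $r\Delta(\Delta+1)/2$ pairs.*

The bound depends neither on the number of series nor on the size of the cycle groups.

### 4.3 A local hybrid algorithm

NBCB and CBNB each run one noise-based phase and one constraint-based phase. Around a single target, it is useful to alternate them. Fix a real-valued target $X$, a class $\mathcal F$ as in Section 4.1, and a subclass $\mathcal F_0$ of mechanisms whose family contains $X$ and which are interacting for the anchor $\{X\}$.

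**Algorithm 1.** Start with $\mathbb B=\mathbb W$ and repeat the following steps.

1. *Constraint-based step.* Remove simultaneously from $\mathbb B$ all $U\neq X$ such that $X\perp\!\!\!\perp U\mid\mathbb B\setminus\{X,U\}$.
2. *Noise-based step.* Choose any $C\in\mathbb B$ whose conditional density given $\mathbb B\setminus\{C\}$ belongs to $\mathcal F_0$ once unused arguments are dropped. Output $C$, with the remaining arguments as its parents.
3. Stop if $C=X$. Otherwise remove $C$ from $\mathbb B$.

For type N, step 2 regresses $C$ on the other nodes of $\mathbb B$, tests the independence of the residual, and checks that the fitted mechanism is of type N and involves $X$.

**Theorem 2.** *Suppose that $\mathrm{Bl}(X)\subseteq\mathbb W$, and that $X$ and its children have irreversible mechanisms in $\mathcal F_0$. Given exact answers to its tests, Algorithm 1 outputs exactly the children of $X$ and then $X$, each with its true parents and mechanism. With $m=|\mathrm{Bl}(X)|$, it uses at most $|\mathbb W|+m^2$ conditional independence tests and $m^2$ model tests.*

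After the first constraint-based step, every test involves at most $m$ variables. Different targets can be processed in parallel.

## 5 Counterexamples

The first example shows that the assumption on common children is needed.

**Proposition 2.** *There is a positive density of $(X,Y,Z)$ that is generated by each of the following models.*

- *Model 1 has $Y=X+\xi$, where $X$ and $\xi$ are independent scaled Student variables, and $Z$ is a common child of $X$ and $Y$.*
- *Model 2 has the graph $Y\to X\leftarrow Z$, is faithful to it, and has a mechanism of type N at $X$.*

The only hypothesis of Corollary 1 that fails is the one at the common child $Z$ in Model 1, and the edge is reversed. Marginalizing $Z$ also shows that the window cannot omit a parent of the head.

The example has a consequence for CBNB. Take independent copies of Model 2 over time. This process is causally sufficient, faithful and consistent throughout time, and none of its edges admits a backward additive model. Its cycle groups have the node sets $\{X_t,Y_t\}$ and $\{X_t,Z_t\}$, with no lagged parents. On the first group, the noise-based step sees exactly a linear non-Gaussian model $X_t\to Y_t$, and so returns the wrong direction. Theorem 2 of Bystrova et al. (2023) therefore does not hold for all identifiable functional models. Its proof checks that backdoor paths are blocked, but omitting a parent can destroy additivity without opening any such path.

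The second example concerns Gaussian noise.

**Proposition 3.** *Without Assumption 3, Corollary 2 is false for mechanisms of type G.*

## 6 Discussion

Table 1 summarizes the guarantees for mechanisms of type N. None of them requires faithfulness.

| Object identified | Functional assumption needed at | Observed nodes needed |
|---|---|---|
| Edge between $X$ and $Y$ | its head and the common children | $\mathrm{Bl}(X)$ or $\mathrm{Bl}(Y)$ |
| Parents and children of $X$ | $X$ and its children | $\mathrm{Bl}(X)$ |

*Table 1: Where the assumptions are needed.*

The results bear on the three limitations raised by Bystrova et al. (2023).

- *Hidden confounders.* Only $X$ and its children must be free of hidden parents. The other members of the blanket may be confounded in any way.
- *Mixed data.* Any node outside the anchor and its group may be discrete, including parents of nodes in the group.
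- *Non-stationarity.* For type N, the proofs of Corollary 2 and Theorem 2 use the causal model only through properties (P1) and (1) of the appendix. Both survive the averaging of window laws over time, provided the causal order of the window and the mechanisms of $X$ and its children stay fixed. The results thus hold for the pooled law even if every other mechanism changes at every step.

Theorem 1 does not compare time stamps, so it also applies to series recorded with unknown clock offsets, as long as the window is wide enough to contain the blanket.

Several restrictions remain. The results concern the population distribution, and we give no finite-sample guarantee. Densities must be positive, and instantaneous cycles are excluded. Corollary 1 does not cover a Gaussian common child whose function is additively separable in the two endpoints; that case is handled by Corollary 2, which restricts all children of one endpoint. Finally, Proposition 2 shows that the assumption on a triangle group cannot always be checked from data.

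## 7 Conclusion

For the mechanisms studied here, an edge is identified once the functional assumption holds on the triangles in which it has a common child, and at its head. A violation elsewhere cannot affect it, even without faithfulness, while one violation inside its triangle group can reverse it. Alternating constraint-based and noise-based steps turns the corresponding result for a node into a local algorithm. Finite-sample guarantees and instantaneous feedback are natural next questions.

## A Proofs

A *causal order* is a total order $\prec$ on $\mathbb W$ in which ancestors come first. We write $p_{\mathbb S}$ for the marginal density of $\mathbb S$. Two elementary facts are used repeatedly.

**(P1)** If $\mathrm{Fa}(V)\subseteq\mathbb S\subseteq\mathbb W$ and $V$ is last in $\mathbb S$ for a causal order, then $V$ given $\mathbb S\setminus\{V\}$ has density $k_V$. This follows from Assumption 1.

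**(P2)** Suppose a smooth function $H$ equals almost everywhere a sum of measurable functions, each of which omits some variable of a set $\mathbb A$ of real nodes. Then $\partial_{\mathbb A}H\equiv0$. Indeed, the mixed finite difference of $H$ in these variables vanishes for almost all points and increments, and hence for all by continuity.

### A.1 Three lemmas

**Lemma 1.** *If $X$ is real-valued and $\mathrm{Bl}(X)\subseteq\mathbb W$, then for some positive function $q$ that omits $x_X$,*
$$p=q\prod_{V\in\mathbb T(\{X\})}k_V\quad\text{a.e.}\tag{1}$$

*Proof.* Let $\mathbb E$ consist of $X$ and its descendants up to the last time step of $\mathbb W$. This set is finite. Let $\mathbb M$ be the set of all other nodes that are not descendants of $X$. Then $\mathbb E\cup\mathbb M$ contains $\mathbb W$ and all parents of nodes of $\mathbb E$. By Assumption 1, the law of $\mathbb E\cup\mathbb M$ is the law of $\mathbb M$ composed with the kernels of the nodes of $\mathbb E$, taken in topological order.

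The variable $x_X$ occurs only in the kernels of $X$ and its children. These have densities $k_V$ with all arguments in $\mathbb W$, and we may choose them positive and finite. Replacing these kernels by the reference measures gives a measure that is invariant under translations of $x_X$. Its image on $\mathbb W$ is also invariant, and has density $p/\prod k_V$. This ratio therefore omits $x_X$ almost everywhere. ∎

**Lemma 2.** *Let $V\in\mathbb S\subseteq\mathbb W$. Suppose that under $p$ the density of $V$ given $\mathbb S\setminus\{V\}$ is of type G, with parent set $\mathbb S\setminus\{V\}$. Then $V$ is last in $\mathbb S$ for every causal order of every model that induces $p$ and satisfies Assumption 3.*

*Proof.* Suppose that $U\neq V$ is last. The nodes of $\mathbb S\setminus\{U\}$ are non-descendants of $U$, so the density of $U$ given these nodes is a mixture of the densities $k_U$. By Hölder's inequality, mixtures of log-convex functions are log-convex. Hence the second difference in $x_U$ with step $h$ satisfies
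$$\Delta_h^2\log p_{\mathbb S}\ge-Kh^2$$
for almost every point and step.

On the other hand,
$$\log p_{\mathbb S}=\log p_{\mathbb S\setminus\{V\}}-\frac{(x_V-f)^2}{2\sigma^2}+\text{const},$$
where the noise mean has been absorbed into $f$. Thus $\Delta_h^2\log p_{\mathbb S}$ is affine in $x_V$, with slope $\Delta_h^2f/\sigma^2$. An affine function that is bounded below has slope zero. So $\Delta_h^2f=0$ almost everywhere, and then everywhere. This makes $f$ affine in $x_U$, a contradiction. ∎

Fix an anchor $\mathbb A$. For a real node $V$, let $D_V=\partial_V$ if $V\notin\mathbb A$, and let $D_V$ be the identity if $V\in\mathbb A$. Then $g_V=D_V\partial_{\mathbb A}\log k_V$. Let $\Delta_U$ denote the difference of a function between two values of $x_U$.

Every family in the group contains $\mathbb A$. Therefore $D_V$ annihilates the term of any such family that omits $V$, and $\Delta_UD_V$ annihilates the term of any such family that omits $U$ or $V$.

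**Lemma 3.** *Let $\mathbb L\subseteq\mathbb T(\mathbb A)$ have visible mechanisms, and put $s=\sum_{V\in\mathbb L}\partial_{\mathbb A}\log k_V$.*

- *(a) If $C$ is the last node of $\mathbb L$, then $D_Cs=g_C\not\equiv0$.*
- *(b) Let $U\notin\mathbb A$ belong to the family of a node of $\mathbb L$, and let $V$ be the last such node. If $V=U$ or $k_V$ is interacting, then $s$ depends on $x_U$.*

*Proof.* If $V\in\mathrm{Fa}(V')$ and $V'\ne V$, then $V\prec V'$. So no other family in $\mathbb L$ contains $C$, which proves (a).

For the same reason, in (b) the only family in $\mathbb L$ that contains both $U$ and $V$ is $\mathrm{Fa}(V)$. If $V=U$, then $\partial_Us=g_U\not\equiv0$. Otherwise $\Delta_UD_Vs=\Delta_Ug_V$, which is not identically zero for a suitable pair of values of $x_U$. ∎

### A.2 Proof of Theorem 1

Primes refer to the second model. Fix causal orders $\prec$ and $\prec'$.

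*Step 0: a common function.* In the first model, choose $X\in\mathbb A$ with $\mathrm{Bl}(X)\subseteq\mathbb W$. Then $\mathbb T(\mathbb A)\subseteq\mathbb T(\{X\})$. In (1), the function $q$ omits $x_X$, and each factor $k_V$ with $V\notin\mathbb T(\mathbb A)$ omits the other variable of $\mathbb A$. The same holds in the second model. By (P2),
$$\sum_{V\in\mathbb T(\mathbb A)}\partial_{\mathbb A}\log k_V=\sum_{V\in\mathbb T'(\mathbb A)}\partial_{\mathbb A}\log k'_V.$$

Cancel the nodes that belong to both groups and have the same parents and mechanism in both. Let $\mathbb L$ and $\mathbb L'$ be the remaining sets, and let $s$ be the common value of the remaining sums. We must show that both sets are empty.

Suppose not. By Lemma 3(a), $s\not\equiv0$, so both are nonempty. Let $C$ be the $\prec$-last node of $\mathbb L$. Then $s$ depends only on nodes $\preceq C$, and
$$D_Cs=g_C\not\equiv0.\tag{2}$$

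*Step 1: every node in a family of $\mathbb L'$ is $\preceq C$.* Otherwise, among the nodes of these families that are $\succ C$, let $U$ be the $\prec'$-last. Since $\mathbb A\subseteq\mathrm{Fa}(C)$, we have $U\notin\mathbb A$. Let $V$ be the $\prec'$-last node of $\mathbb L'$ with $U\in\mathrm{Fa}'(V)$.

The function $s$ does not depend on $x_U$. By Lemma 3(b), $V\neq U$ and $k'_V$ is not interacting. We are therefore in case 2, and $k'_V$ is of type G. Lemma 2, applied to $\mathrm{Fa}'(V)$ and the order $\prec$, gives $V\succ U\succ C$. But $V\in\mathrm{Fa}'(V)$ and $V\succ'U$, which contradicts the choice of $U$.

*Step 2: a matching node in the second model.* By (2), some family of $\mathbb L'$ contains $C$. Let $E$ be the $\prec'$-last node of $\mathbb L'$ with $C\in\mathrm{Fa}'(E)$. We claim that $U\preceq'E$ for every $U\in\mathrm{Fa}(C)$.

This is clear for $U\in\mathbb A\cup\{C\}$, since that set lies in $\mathrm{Fa}'(E)$. Let $U$ be any other parent of $C$.

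- If $k_C$ is interacting, (2) gives $\Delta_UD_Cs\not\equiv0$ for some pair of values of $x_U$. Hence some $V\in\mathbb L'$ has both $U$ and $C$ in its family, and $U\preceq'V\preceq'E$.
- Otherwise we are in case 2 and $k_C$ is of type G. Lemma 2 gives $U\prec'C\preceq'E$.

*Step 3: conclusion.* Let $\mathbb S=\mathrm{Fa}(C)\cup\mathrm{Fa}'(E)$. By Step 1, $C$ is $\prec$-last in $\mathbb S$. By Step 2, $E$ is $\prec'$-last in $\mathbb S$. By (P1), $C$ given $\mathbb S\setminus\{C\}$ has density $k_C$, and $E$ given $\mathbb S\setminus\{E\}$ has density $k'_E$.

If $E\neq C$, then $C$ is a real parent of $E$ in the second model and $k_C\in\mathcal F$. This contradicts the irreversibility of $k'_E$.

If $E=C$, then $k_C=k'_C$ almost everywhere, and hence everywhere. A mechanism that is interacting or of type G depends on each of its parents, so the two parent sets coincide. Then $C$ was cancelled in Step 0, again a contradiction. ∎

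### A.3 Proof of Proposition 1 and of the corollaries

*(a)* The computation is of the kind introduced by Hoyer et al. (2008) and Zhang and Hyvärinen (2009). We include it for completeness.

Suppose that $U$ and $\mathbb S$ violate irreversibility, and write $x=x_U$ and $y=x_V$. The values of the other variables for which $f$ is nonconstant in $x$ (non-affine, for type G) form a nonempty open set. By Fubini's theorem, we can fix such a value for which
$$\varphi(y-f(x))+\alpha(x)=\psi(x-g(y))+\beta(y)\quad\text{a.e.},$$
with $\psi,g$ smooth and $e^\alpha$ integrable. Fixing a typical $y$, and then a typical $x$, shows that $\alpha$ and $\beta$ have smooth versions. For these versions the identity holds everywhere.

Put $n=y-f(x)$ and $m=x-g(y)$. Differentiation gives
$$\psi'(m)=\alpha'(x)-f'(x)\varphi'(n),\tag{3}$$
$$\psi''(m)=\alpha''(x)-f''(x)\varphi'(n)+f'(x)^2\varphi''(n),\tag{4}$$
$$\psi''(m)g'(y)=f'(x)\varphi''(n).\tag{5}$$

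*Type G.* Since $f$ is not affine, $f'^2$ is not constant, so there is $x_0$ with $f'(x_0)f''(x_0)\neq0$. Here $\varphi'$ is affine and nonconstant, so by (3), $\psi'$ maps the interval $I=x_0-g(\mathbb R)$ onto $\mathbb R$. Eliminating $\varphi'$ between (3) and (4) gives $\psi''=a+\lambda\psi'$ on $I$, with $a$ constant and $\lambda=f''(x_0)/f'(x_0)\neq0$. Thus $\psi'=-a/\lambda+ce^{\lambda m}$ on $I$. This function is not onto $\mathbb R$, a contradiction.

*Type N.* There is $x_0$ with $f'(x_0)\neq0$ and $(\alpha''(x_0),f''(x_0))\neq(0,0)$. Otherwise $f'f''\equiv0$, so $f'$ is a nonzero constant and $\alpha$ is affine, which contradicts the integrability of $e^\alpha$.

Since $\varphi$ is not affine, the set $\{\varphi''\neq0\}$ has a connected component $J$. On $J$ we can write $\varphi''=P(\varphi')$ with $P$ smooth. Take $n_0\in J$ and $y_0=n_0+f(x_0)$. By (5), $\psi''\neq0$ at $x_0-g(y_0)$, so near that point $\psi''=Q(\psi')$ with $Q$ smooth.

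Near $(x_0,y_0)$, use the coordinates $x$ and $u=\varphi'(n)$. Equations (3) and (4) become
$$Q(\alpha'-f'u)=\alpha''-f''u+f'^2P(u).$$
Differentiating twice in $u$ gives $Q''(\alpha'-f'u)=P''(u)$. Differentiating this in $x$, and separately in $u$, gives
$$(\alpha''-f''u)\,Q'''=0,\qquad -f'Q'''=P'''(u).$$
At $x=x_0$, the factor $\alpha''-f''u$ vanishes for at most one $u$. By continuity, $P'''=0$ near $\varphi'(n_0)$. As $n_0$ was arbitrary, $P$ is a polynomial of degree at most two.

If $J$ had a finite endpoint, $\varphi'$ would reach a zero of $P$ there. Uniqueness for the equation $u'=P(u)$ would make $\varphi'$ constant on $J$, which is impossible. Hence $J=\mathbb R$ and the noise is exceptional, a contradiction.

*(b)* Put $\chi=\varphi''$. We first show that no identity
$$R_1(\partial)\chi(n)=R_2(\partial)\chi(n+h)\quad\text{for all }n\tag{6}$$
can hold with polynomials $R_1\neq0$ and $R_2$, and $h\neq0$.

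The function $\chi$ is bounded. Under (6), its distributional Fourier transform is supported on the real zeros of $R_1(i\omega)-R_2(i\omega)e^{ih\omega}$. This entire function is not identically zero, so its zeros are discrete. Let $\rho$ be a Schwartz function with compactly supported Fourier transform. Then $\chi*\rho$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It has a limit at $+\infty$, so it is constant. As $\rho$ was arbitrary, the spectrum of $\chi$ lies in $\{0\}$. Thus $\chi$ is constant and the noise is exceptional, which is excluded.

Let $x^*$ be a point where $f$ is jointly active. For a parent $U\notin\mathbb A$, let $x^{**}$ differ from $x^*$ only in $x_U$, with $f(x^{**})\neq f(x^*)$. Let $r=|\mathbb A\setminus\{V\}|$.

If $r=0$, then $g_V=\varphi'(x_V-f)\not\equiv0$. If $g_V$ omitted $x_U$, then $\varphi'$ would be periodic, and $e^\varphi$ would not be integrable.

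If $r\ge1$, the chain rule gives
$$g_V=\big(R_x(\partial)\chi\big)(x_V-f(x)),$$
where $R_x$ is a polynomial of degree at most $r-1$ whose coefficient of degree $r-1$ is $\pm\prod_{X\in\mathbb A\setminus\{V\}}\partial_Xf(x)$. In particular $R_{x^*}\neq0$. If $g_V$ vanished identically, (6) would hold with $R_2=0$. If it omitted $x_U$, comparing $x^*$ with $x^{**}$ would give (6). So $k_V$ is interacting.

For the last sentence of the proposition, the case $r=0$ did not use the limits of $\varphi''$. If $\mathbb A=\{X\}$ with $X\neq V$, then $g_V=-\varphi''\,\partial_Xf\not\equiv0$. For another real parent $U$,
$$\partial_Ug_V=\varphi'''\,\partial_Xf\,\partial_Uf-\varphi''\,\partial_X\partial_Uf.$$
If this vanished at $x^*$ for all $x_V$, then $\varphi'''$ would be a multiple of $\varphi''$, and the noise would be exceptional.

*(c)* For $r=0$ we have $g_V=\varphi'(x_V-f)\not\equiv0$. For $r\geq1$ we have $g_V=\partial_{\mathbb A\setminus\{V\}}f/\sigma^2$, which is not identically zero when $r=1$. ∎

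Corollaries 1 and 2 follow from Theorem 1 with the anchors $\{X,Y\}$ and $\{X\}$. For the first, note that $X\to Y$ holds exactly when $Y\in\mathbb T(\{X,Y\})$. For Corollary 3, apply Corollary 1 to each pair, with a window that contains the blanket of $X$ in both models. A family with at most $\Delta$ parents contains at most $\Delta(\Delta+1)/2$ pairs. ∎

### A.4 Proof of Theorem 2

Take $\mathbb A=\{X\}$, and let $\mathbb L$ be the set of nodes of $\mathbb T(\mathbb A)$ not yet output. We show that at the start of each round, $X\in\mathbb L$, all families of $\mathbb L$ lie in $\mathbb B$, and
$$p_{\mathbb B}=q\prod_{V\in\mathbb L}k_V\quad\text{with }q\text{ omitting }x_X.\tag{7}$$
Initially this is Lemma 1. Put $s=\sum_{V\in\mathbb L}\partial_X\log k_V$.

*Constraint-based step.* By positivity, $X\perp\!\!\!\perp U\mid\mathbb B\setminus\{X,U\}$ holds exactly when $\log p_{\mathbb B}$ is almost everywhere the sum of a function omitting $x_X$ and a function omitting $x_U$. By (7), this holds exactly when $s$ omits $x_U$: use (P2) in one direction and integrate in $x_X$ in the other. By Lemma 3(b), the step therefore reduces $\mathbb B$ to the union of the families of $\mathbb L$. The removed variables occur only in $q$, so (7) is preserved.

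*Noise-based step.* The last node of $\mathbb L$ is now last in $\mathbb B$, so it passes the test by (P1).

Conversely, let $C$ pass the test, with density $k$ and family $\mathbb F$. Comparing $p_{\mathbb B}=p_{\mathbb B\setminus\{C\}}\,k$ with (7) and using (P2) gives
$$D_Cs=\partial_{\{X\}\cup\{C\}}\log k.$$
Let $E$ be the last node of $\mathbb L$ whose family contains $C$. Since $k$ is interacting, each $U\in\mathbb F\setminus\{X,C\}$ lies with $C$ in a family of $\mathbb L$, as in Step 2 of the proof of Theorem 1. Hence $E$ is last in $\mathbb S=\mathbb F\cup\mathrm{Fa}(E)\subseteq\mathbb B$.

By (P1), $E$ given $\mathbb S\setminus\{E\}$ has density $k_E$. Also, $C$ given $\mathbb S\setminus\{C\}$ has density $k\in\mathcal F$. Irreversibility forces $E=C$. Thus $C\in\mathbb L$, $k=k_C$ and $\mathbb F=\mathrm{Fa}(C)$. Moreover, no other family of $\mathbb L$ contains $C$.

If $C=X$, it follows that $\mathbb L=\{X\}$, and the algorithm stops correctly. Otherwise, divide (7) by $k_C$. Neither the left side nor the remaining mechanisms depend on $x_C$, so $q$ does not either. Hence (7) holds after $C$ is removed.

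There are at most $m$ rounds, and $|\mathbb B|\le m$ after the first constraint-based step. This gives the stated counts. ∎

### A.5 Proof of Proposition 2

Let $X$ and $\xi$ be independent, with density proportional to $(1+x^2)^{-3}$, and let $Y=X+\xi$. The density of $X$ given $Y=y$ is
$$r(x\mid y)=c(y)\,(1+x^2)^{-3}\,(1+(x-y)^2)^{-3},$$
which is holomorphic in $x$ for $|\operatorname{Im}x|<1$. We write it as a convolution with a fixed noise.

Let $\delta=1/5$ and
$$r_0(x\mid y)=\tfrac14\big[r(x+i\delta\mid y)+2r(x\mid y)+r(x-i\delta\mid y)\big].$$
For real $u$,
$$|\arg(1+(u+i\delta)^2)|\le\frac{2|u|\delta}{1-\delta^2+u^2}\le\frac{\delta}{\sqrt{1-\delta^2}}.$$
Six times this bound is less than $\pi/2$. So $r(x+i\delta\mid y)$ has positive real part, and $r_0>0$.

Shifting contours gives $\hat r_0(\omega)=\cosh^2(\delta\omega/2)\,\hat r(\omega)$. Hence $r_0(\cdot\mid y)$ is a probability density, and $r(\cdot\mid y)$ is its convolution with the law of a variable $\eta$ whose characteristic function is $\cosh^{-2}(\delta\omega/2)$. By a classical Fourier pair, $\eta$ has density proportional to $x/\sinh(ax)$, with $a=\pi/\delta$.

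This noise is allowed in type N. Its log-density $\varphi$ is smooth and even, with $\varphi'=1/x-a\coth(ax)$. As $x\to+\infty$, we have $\varphi'+a\sim1/x$ and $\varphi''\sim-1/x^2$. If the noise were exceptional, the limits at $\pm\infty$ would force $\varphi''=c(\varphi'^2-a^2)$. These rates rule that out for every $c$.

To define Model 2, draw $Y$ from its marginal law, and draw $Z\sim\mathcal N(0,1)$ and $\eta$ independently. Let $g(y,z)$ be the quantile of $r_0(\cdot\mid y)$ at level $\Phi(z)$, where $\Phi$ is the standard normal distribution function, and set
$$X=g(Y,Z)+\eta.$$
Then $(X,Y)$ has the same law as before. By the implicit function theorem, $g$ is smooth and $\partial_zg>0$. Since $X$ and $Y$ are dependent, $\partial_yg\neq0$ somewhere. So the mechanism of $X$ is of type N.

Model 2 is faithful. The variable $X$ depends on each parent given the other, and on $Y$ marginally. It depends on $Z$ marginally because $\Pr(X\le x\mid Z=z)$ is strictly decreasing in $z$. Finally, $Y$ and $Z$ are dependent given $X$, by (P2) and Proposition 1(b) for the anchor $\{Y,Z\}$.

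Model 1 generates $(X,Y)$ by the linear equation and then draws $Z$ from its conditional law given $(X,Y)$ under Model 2. The joint laws agree. ∎

### A.6 Proof of Proposition 3

Take independent centered Gaussian variables $X,U_+,Z,e_+,e_-$ of variance $1$, and $Z',e'$ of variance $1/2$. Put
$$V_+=X^2+U_++e_+,\qquad V_-=Z+e_-,\qquad U_-=Z'+e'.$$
The seven observed nodes are $X$ and
$$U_{1,2}=\frac{U_+\pm U_-}{\sqrt2},\qquad V_{1,2}=\frac{V_+\pm V_-}{\sqrt2},$$
$$Q=\operatorname{arsinh}(Z+U_1^2+U_2^2),\qquad Q'=\operatorname{arsinh}(Z'+V_1^2+V_2^2).$$
They are a diffeomorphic image of the seven Gaussian variables, so their density is positive. The blocks $(X,U_+,V_+)$, $(Z,V_-)$ and $(Z',U_-)$ are independent. We factorize the law in two orders.

*Order $X,U_1,U_2,Q,V_1,V_2,Q'$.* The vector $(U_1,U_2,Q)$ is independent of $X$. Given these four nodes, $V_1$ and $V_2$ are independent Gaussians with variance $1$ and means
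$$\frac{X^2+U_+\pm(\sinh Q-U_1^2-U_2^2)}{\sqrt2}.$$
Both mechanisms are of type G. The law of $Z'$ given the first six nodes depends only on $U_-$, so $Q'$ is not a child of $X$. The children of $X$ are $V_1$ and $V_2$.

*Order $X,V_1,V_2,Q',U_1,U_2,Q$.* Given $X$, the nodes $V_1$ and $V_2$ are independent with law $\mathcal N(X^2/\sqrt2,\,2)$. The parents of $Q'$ are $V_1$ and $V_2$. Given these four nodes, $U_1$ and $U_2$ are independent Gaussians with variance $1/2$ and means
$$\frac{(V_+-X^2)/2\pm(\sinh Q'-V_1^2-V_2^2)}{\sqrt2}.$$
The law of $Z$ given the first six nodes depends only on $V_-$, so $Q$ is not a child of $X$. The children of $X$ are now $V_1,V_2,U_1,U_2$, all with mechanisms of type G.

In both models $X$ is a Gaussian root. They have the same law and different sets of children of $X$. ∎
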